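# Learning with Square Loss: How Far from the Class Must an Estimator Go?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a non-convex class, fast rates for square loss require an estimator that leaves the class. We determine how far it has to go. Two shortened versions of the Star estimator stay within a prescribed distance of the empirical risk minimizer, one in $L_2$ and one uniformly. We bound their excess loss, in expectation and in deviation, through offsets that grow linearly away from the origin. For a class of $M$ functions there is a sharp threshold: the optimal rate drops from $\sqrt{\log M/n}$ to $\log M/n$ as the permitted $L_2$ distance crosses $\sqrt{2\log M/n}$. For entropy exponent $p<2$ we find the entire trade-off between distance and minimax regret in both norms. The two trade-offs coincide exactly when $p>1$.

## 1 Introduction

Convexity has a decisive effect on the rates of regression with square loss. An estimator that must select one of $M$ functions has excess loss of order $\sqrt{\log M/n}$ in the worst case [9, 12]. If it may combine the functions, the rate improves to $\log M/n$ [2, 4, 11]. Likewise, for classes with entropy growth $\alpha^{-p}$, $p<2$, leaving the class improves the rate from $n^{-1/2}$ to $n^{-2/(2+p)}$ [19].

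Liang, Rakhlin and Sridharan [13] explained these gains through Audibert's Star estimator [2], which starts at the empirical risk minimizer and moves along a chord of the class. A geometric inequality for this step produces a negative quadratic term, and excess loss is then bounded by an *offset Rademacher complexity*. The analysis has since been extended to other losses [20] and sharpened in deviation [10]. Mendelson [18] obtained fast rates for heavy-tailed problems using midpoints of chords.

The Star estimator uses only two members of the class, which is the minimum [6]. Yet it may land at a constant distance from every member, however large the sample. This matters when the class expresses a requirement on the predictor. We therefore ask: *how long must the second step be, and what does a shorter step achieve?*

To see what is possible, take the two constants $\pm1/2$ and a response with mean $m$ of order $n^{-1/2}$. The empirical minimizer has the wrong sign with constant probability, and then pays $2|m|$. The Star estimator repairs this by moving almost to the origin, a distance of about $1/2$. A move of length $2|m|$ would already have removed the whole excess loss. For a general class, the difficulty is that the regression function is arbitrary, so the direction toward it cannot be estimated.

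We obtain three results. First, for every bounded class, an offset Rademacher bound $w$ on excess loss can be attained within $L_2$ distance $3\sqrt w$ of the empirical minimizer. Second, for $M$ functions with residuals bounded by $1$, the critical distance is exactly
$$\sqrt{2\log M/n}.$$
Slightly above it the fast rate is attained, and slightly below it no estimator improves on the slow rate. Third, for entropy exponent $p\in(0,2)$ and permitted distance $\delta\in[n^{-1/2},1]$, the worst-case minimax regret is of order $n^{-2/(2+p)}$ plus the following term.

| | $p<1$ | $p=1$ | $1<p<2$ |
|---|---|---|---|
| $L_2$ distance | $\delta(n\delta^2)^{-1/p}$ | $1/(n\delta)$ | $\delta(n\delta^2)^{-1/p}$ |
| uniform distance | $1/(n\delta)$ | $\log(2n\delta^2)/(n\delta)$ | $\delta(n\delta^2)^{-1/p}$ |

In particular, the optimal rate is attained by changing *every* prediction of the empirical minimizer by a vanishing amount. We also prove a converse to the uniform-distance bound for arbitrary entropy.

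To our knowledge, only the two endpoints of these trade-offs were known. Two earlier results are close in spirit. In the Gaussian white noise model, a selector can match the best *unsquared* distance to the regression function up to order $\sqrt{\log M/n}$ [7], which suggests the scale of our threshold. In classification, abstaining at cost $1/2-\delta$ gives rates proportional to $1/(n\delta)$ [3], and offsets with an absolute value have been used for binary classes [21]. Neither line of work constrains the distance of an aggregate from the class.

## 2 Problem Description and the Estimators

Let $\mathcal F$ be a class of real functions on $\mathcal X$. We observe $n\ge8$ i.i.d. points from an arbitrary distribution $P$ on
$$\mathcal Z=\{(x,y):|y-f(x)|\le1\text{ for all }f\in\mathcal F\}.$$
Other bounds on the residuals are handled by rescaling. Let $P_n$ be the empirical measure, and let $\|\cdot\|$ and $\|\cdot\|_n$ be the norms of $L_2(P)$ and $L_2(P_n)$. Put $\ell_h(x,y)=(h(x)-y)^2$, $L(h)=P\ell_h$ and $L_n(h)=P_n\ell_h$. With $f^*$ a minimizer of $L$ over $\mathcal F$, define
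$$\mathcal E(h)=L(h)-L(f^*),\qquad Z(h,h')=(P-P_n)(\ell_h-\ell_{h'}).$$
We assume that $\mathcal F$ is compact in $L_2(P)$, that empirical minima are attained, and that suprema are measurable. Unless stated otherwise, $C$ denotes a universal constant that may change from line to line.

Both estimators have two steps:
$$\widehat g=\operatorname*{argmin}_{f\in\mathcal F}L_n(f),\qquad \widehat f=\operatorname*{argmin}_{h\in\mathcal S}L_n(h).$$
Let $\mathcal F_k$ be the set of averages of $k$ members of $\mathcal F$, with repetitions allowed. The **Short Star estimator** uses
$$\mathcal S=\{\widehat g+\lambda(f-\widehat g):\ f\in\mathcal F_k,\ 0\le\lambda\le\tau,\ \lambda\|f-\widehat g\|_n\le\delta\}.$$
We take $k=1$ except in Theorem 9. The choice $\tau=1$, $\delta=\infty$ then gives the Star estimator.

Let $[s]_a$ denote the truncation of $s$ to $[-a,a]$. For $\delta\in(0,1]$, the **Clipped Star estimator** uses
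$$\mathcal S=\{\widehat g+[\lambda(f-\widehat g)]_a:\ f\in\mathcal F,\ 0\le\lambda\le1,\ 0\le a\le\delta\},$$
so that $|\widehat f-\widehat g|\le\delta$ everywhere.

All candidates are pointwise convex combinations of members of $\mathcal F$. Hence $|h-h'|\le2$ and $|\ell_h-\ell_{h'}|\le2|h-h'|$ on $\mathcal Z$.

We study the minimax regret $\inf_{\widehat f}\sup_P\mathbb E\,\mathcal E(\widehat f)$ under two restrictions on the estimator:

- $V_n^{2}(\mathcal F,\delta)$ requires $\mathbb E\inf_{f\in\mathcal F}\|\widehat f-f\|\le\delta$ for every $P$.
- $V_n^{\infty}(\mathcal F,\delta)$ requires that $\widehat f$ always lie within uniform distance $\delta$ of a member of $\mathcal F$.

The superscript indicates the norm. Clearly $V_n^2\le V_n^\infty$.

## 3 Geometric Inequalities

We will repeatedly use the identity
$$L(g+\lambda(h-g))=(1-\lambda)L(g)+\lambda L(h)-\lambda(1-\lambda)\|h-g\|^2\tag{1}$$
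and its empirical counterpart. For both estimators, $\widehat f$ minimizes $L_n$ on the segment from $\widehat g$ to $\widehat f$, and therefore
$$L_n(\widehat g)-L_n(\widehat f)\ge\|\widehat f-\widehat g\|_n^2.\tag{2}$$

The first lemma is the analogue of [13, Lemma 1] for a short step. The quadratic gain becomes linear at large distances.

**Lemma 1.** *For $\tau\le1/2$, the Short Star estimator satisfies, for all $h\in\mathcal F$,*
$$L_n(h)-L_n(\widehat f)\ge\tfrac12\|\widehat f-\widehat g\|_n^2+\tfrac14\min\{\tau\|h-\widehat g\|_n^2,\ \delta\|h-\widehat g\|_n\}.$$

*Proof.* Let $D=\|h-\widehat g\|_n$ and $\lambda=\min\{\tau,\delta/D\}$. Then $\widehat g+\lambda(h-\widehat g)\in\mathcal S$. Since $L_n(\widehat g)\le L_n(h)$, identity (1) gives $L_n(h)-L_n(\widehat f)\ge\lambda D^2/2$. By (2), the same difference is at least $\|\widehat f-\widehat g\|_n^2$. Average the two bounds. ∎

A clipped step is not a move along a chord, and a clipped step toward a better function may increase the loss. Nevertheless, one random target works for all starting points. Its gain is measured by the Huber function
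$$\psi_\delta(s)=\begin{cases}s^2/4,&|s|\le2\delta,\\ \delta|s|-\delta^2,&|s|>2\delta.\end{cases}$$
With $T(s)=[s/2]_\delta$, we have for $|s|\le2$
$$\psi_\delta(s)=sT(s)-T(s)^2,\qquad \psi_\delta(s)\ge T(s)^2,\qquad\psi_\delta(s)\ge\delta s^2/4.\tag{3}$$

**Lemma 2.** *There is a probability measure $\pi$ on $\mathcal F$ such that, for all $f\in\mathcal F$,*
$$\int L\big(f+T(g-f)\big)\,d\pi(g)\le L(f)-\int P\psi_\delta(g-f)\,d\pi(g).$$

*Proof.* Put $S(f,g)=P[(2Y-f-g)\,T(g-f)]$. Expanding the square and using (3),
$$L(f+T(g-f))=L(f)-S(f,g)-P\psi_\delta(g-f).$$
The function $S$ is continuous on the compact set $\mathcal F\times\mathcal F$. It is antisymmetric because $T$ is odd. By the minimax theorem, the game with payoff $S$ has value zero. Hence some $\pi$ satisfies $\int S(f,g)\,d\pi(g)\ge0$ for every $f$. ∎

In social choice such a $\pi$ is called a maximal lottery [5]. It depends on $P$ and appears only in the analysis. The same is true of the target in the next lemma, which we need for the exact threshold.

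**Lemma 3.** *For every $k\ge2$ there is $\bar f\in\mathcal F_k$ such that*
$$L(h)-L(\bar f)\ge\frac{k-1}{k+1}\|h-\bar f\|^2\quad\text{for all }h\in\mathcal F.$$

*Proof.* Let $f_1,\dots,f_k\in\mathcal F$ minimize $\sum_iL(f_i)-\frac1{k+1}\sum_{i<j}\|f_i-f_j\|^2$. Let $\bar f$ be their average and $v=\frac1k\sum_i\|f_i-\bar f\|^2$. Replacing $f_i$ by $h$ cannot decrease the objective. Averaging this statement over $i$ gives
$$L(h)-\frac{k-1}{k+1}\big(\|h-\bar f\|^2+v\big)\ge L(\bar f)+v-\frac{2k}{k+1}v.$$
The terms in $v$ cancel. ∎

The objective in this proof is that of negative correlation learning [15]. For sparse vectors, an equivalent constant appears in [14].

## 4 Symmetrization

For a class $\mathcal H$ of functions from $\mathcal Z$ to $[-2,2]$ and a penalty $\psi$, define
$$\mathfrak R(\psi,\mathcal H)=\sup_{z_1,\dots,z_n}\mathbb E_\epsilon\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\big[\epsilon_ih(z_i)-\psi(h(z_i))\big],$$
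where the $\epsilon_i$ are independent Rademacher variables. For $\psi(s)=ts^2$ we write $\mathfrak R(t,\mathcal H)$. This is the offset Rademacher complexity of [13].

**Lemma 4.** *Let $\psi$ and $\varphi_z$, $z\in\mathcal Z$, be $2$-Lipschitz functions on $[-2,2]$ that vanish at zero, with $\psi(s)\ge ts^2$ for some $t>0$. For $Q\in\{P,P_n\}$, put*
$$W=\sup_{h\in\mathcal H}\big\{(P-P_n)\varphi_z(h(z))-Q\psi(h)\big\}.$$
*Then $\mathbb Ee^{\kappa W}\le\exp\{6\kappa\,\mathfrak R(\psi/12,\mathcal H)\}$ for $\kappa=nt/288$.*

Thus $\mathbb EW\le6\mathfrak R(\psi/12,\mathcal H)$, and $W$ exceeds this bound by $288u/(nt)$ with probability at most $e^{-u}$. This and all remaining proofs are in the appendix.

Introduce the classes
$$\mathcal G=\{g+[\lambda(f-g)]_a:f,g\in\mathcal F,\ \lambda\in[0,1],\ a\in[0,2]\},$$
$$\mathcal V=\{\lambda(\ell_h-\ell_{h'}):h,h'\in\mathcal G,\ \lambda\in[0,1]\}\cup(\mathcal F-\mathcal F).$$
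The class $\mathcal G$ contains both estimators when $k=1$. As noted in Section 5, $\mathcal V$ has essentially the entropy of $\mathcal F$. Set
$$w(t,u)=6\,\mathfrak R(t/48,\mathcal V)+\frac{1152\,u}{nt}.$$

**Theorem 5.** *Let $0<\tau\le1/2$, $\delta>0$, $u>0$ and $w=w(\tau/8,u)$. With probability at least $1-3e^{-u}$, the Short Star estimator satisfies*
$$\mathcal E(\widehat f)\le2w+\frac{2\tau}{\delta}\Big(w-\frac{\delta^2}{8\tau}\Big)_+,\qquad\|\widehat f-\widehat g\|^2\le2\delta^2+2\tau^2w(2,u).$$
*In particular, $\tau=1/2$ and $\delta=2\sqrt w$ give $\mathcal E(\widehat f)\le2w$ and $\|\widehat f-\widehat g\|\le3\sqrt w$.*

So, up to constants, the step never needs to be longer than the square root of the offset rate. For the Clipped Star estimator, the Huber function enters the complexity itself.

**Theorem 6.** *Let*
$$B=6\sup_{g\in\mathcal F}\mathfrak R(\psi_\delta/48,\mathcal F-g)+24\,\mathfrak R(1/192,\mathcal V).$$
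*The Clipped Star estimator satisfies $\mathbb E\,\mathcal E(\widehat f)\le B$ and, for all $u>0$,*
$$\mathbb P\Big(\mathcal E(\widehat f)>B+\frac{Cu}{n\delta}\Big)\le4e^{-u}.$$

## 5 The Huber Offset Process: Chaining

For $q\in\{2,\infty\}$, let $\mathcal N_q(\mathcal H,\alpha)$ be the covering number at scale $\alpha$ in the empirical $\ell_q$ distance, maximized over samples of size $n$. Each element of $\mathcal V$ is, pointwise, a Lipschitz function of at most four members of $\mathcal F$ and five bounded scalars. Therefore, for $\alpha\le1$,
$$\log\mathcal N_q(\mathcal V,\alpha)\le4\log\mathcal N_q(\mathcal F,\alpha/C)+C\log(2/\alpha).\tag{4}$$

We recall two bounds from [13, Lemmas 5 and 6]. A finite class satisfies $\mathfrak R(t,\mathcal H)\le\log|\mathcal H|/(2tn)$. For any class and any $\gamma>0$,
$$\mathfrak R(t,\mathcal H)\le C\Big(\frac{1+\log\mathcal N_2(\mathcal H,\gamma)}{tn}+\frac1{\sqrt n}\int_0^\gamma\sqrt{1+\log\mathcal N_2(\mathcal H,\alpha)}\,d\alpha\Big).\tag{5}$$

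Replacing $\psi_\delta$ by its quadratic minorant $\delta s^2/4$ would lose a polynomial factor. Instead, we divide the Huber penalty among the links of a chain. Put $\alpha_j=2^{-j}$ and $H_j=\log\mathcal N_\infty(\mathcal H,\alpha_j)$, and define
$$\Phi_n(\mathcal H,\delta)=\sum_{j\ge0}\alpha_j\min\Big\{\sqrt{\frac{H_j}n},\ \frac{H_j}{n\min\{\alpha_j,\delta\}}\Big\}.$$

**Lemma 7.** *For $a,\delta\in(0,1]$, we have $\mathfrak R(a\psi_\delta,\mathcal H)\le(288/a)\,\Phi_n(\mathcal H,\delta)$.*

**Corollary 8.** *For every class,*
$$V_n^\infty(\mathcal F,\delta)\le C\Big(\Phi_n(\mathcal F,\delta)+\frac{\log^2n}{n}\Big).$$

The quantity $\Phi_n(\mathcal F,1)$ is a chaining bound for the ordinary offset complexity. The constraint on distance affects only the scales above $\delta$.

## 6 Examples

We begin with finite dictionaries. Write $\rho=\sqrt{2\log M/n}$.

**Theorem 9.** *Let $|\mathcal F|=M\ge2$ and $\eta\in(0,1/10]$. Run the Short Star estimator with*
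$$k=\lceil2/\eta\rceil,\qquad\tau=\frac{\eta}{2\sqrt{k+4}},\qquad\delta=(1+5\eta)\rho.$$
*With probability at least $1-3M^{-\eta^2}$,*
$$\|\widehat f-\widehat g\|\le(1+7\eta)\rho\qquad\text{and}\qquad\mathcal E(\widehat f)\le C\eta^{-3/2}\,\frac{\log M}n.$$

Theorem 11 will show that the constant in $\rho$ is optimal. We turn to nonparametric classes.

**Theorem 10.** *Let $p\in(0,2)$ and $\delta\in[n^{-1/2},1]$. The constants below depend only on $p$ and $A$.*

*(a) If $\log\mathcal N_2(\mathcal F,\alpha)\le A\alpha^{-p}$ for $\alpha\le1$, then*
$$V_n^2(\mathcal F,\delta)\lesssim n^{-\frac2{2+p}}+\delta(n\delta^2)^{-1/p}.$$

*(b) If $\log\mathcal N_\infty(\mathcal F,\alpha)\le A\alpha^{-p}$ for $\alpha\le1$, then*
$$V_n^\infty(\mathcal F,\delta)\lesssim n^{-\frac2{2+p}}+\begin{cases}1/(n\delta),&p<1,\\ \log(2n\delta^2)/(n\delta),&p=1,\\ \delta(n\delta^2)^{-1/p},&p>1.\end{cases}$$

At $\delta=n^{-1/2}$ both bounds equal the rate $n^{-1/2}$ of empirical minimization. The optimal rate is reached at $L_2$ distance $n^{-1/(2+p)}$. It is reached at uniform distance $n^{-p/(2+p)}$ for $p<1$, at $n^{-1/3}\log n$ for $p=1$, and at $n^{-1/(2+p)}$ for $p>1$.

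## 7 Lower Bounds on Minimax Regret

The bounds in this section apply to all estimators, including those that leave the linear span of the class.

**Theorem 11.** *Let $M\ge2$, $\eta\in(0,1/10]$ and $\rho\le\eta/2$. There is a class $\mathcal F$ of $M$ functions with the following property. For every estimator there is a distribution under which, with probability at least $1-M^{-\eta^2}$,*
$$\min_{f\in\mathcal F}\|\widehat f-f\|>(1-4\eta)\rho\qquad\text{or}\qquad\mathcal E(\widehat f)\ge\eta^2\sqrt{\frac{2\log M}n}.$$

Theorems 9 and 11 establish the sharp threshold whenever $M\to\infty$ and $\log M=o(n)$.

For the nonparametric rates, one class serves for all $n$, all $\delta$, and both norms. Up to an affine change, it is the vertex set of the hyperrectangle used in [19]:
$$\mathcal F^{(p)}=\big\{f:\ f(0)=0,\ f(i)=\pm\tfrac14i^{-1/p}\text{ for }i=1,2,\dots\big\}.$$

**Theorem 12.** *For $p\in(0,2)$, the class $\mathcal F^{(p)}$ satisfies $\log\mathcal N_\infty(\mathcal F^{(p)},\alpha)\le\alpha^{-p}$. For this class, both bounds of Theorem 10 are tight up to constants depending on $p$.*

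No lower bound in terms of entropy can hold for each class separately, since a convex class needs no second step. However, the bound of Corollary 8 is inherited by subclasses, and in that sense it has a converse.

**Theorem 13.** *Let the functions in $\mathcal F$ take values in $[-1/4,1/4]$ and have a common zero. For $\delta\in[n^{-1/2},1]$,*
$$\Phi_n(\mathcal F,\delta)\le C\Big(\Phi_n(\mathcal F,1)+\log^3n\cdot\sup_{\mathcal F'\subseteq\mathcal F\text{ finite}}V_n^\infty(\mathcal F',\delta)\Big).$$

Thus $\Phi_n(\mathcal F,\delta)$ describes the regret of the hardest subclass, up to logarithmic factors and the unconstrained bound $\Phi_n(\mathcal F,1)+\log^2n/n$.

## A Proofs

**Proof of Lemma 4.** Write $Q\psi=\frac12(P+P_n)\psi\pm\frac12(P-P_n)\psi$ and put $\chi_z=\varphi_z\mp\psi/2$. The function $\chi_z$ is $3$-Lipschitz and vanishes at zero, and
$$W=\sup_h\big\{(P-P_n)\chi(h)-\tfrac12(P+P_n)\psi(h)\big\}.$$
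We symmetrize as in [13]. Jensen's inequality replaces $P$ by an independent empirical measure. The penalty is symmetric in the two samples, so random signs can be inserted. The Cauchy–Schwarz inequality then separates the samples:
$$\mathbb Ee^{\kappa W}\le\mathbb E\exp\Big\{\kappa\sup_hP_n[2\epsilon\chi(h)-\psi(h)]\Big\}.\tag{6}$$

Fix the sample and consider the convex function
$$G(e)=\kappa\sup_hP_n[2e\chi(h)-\psi(h)/2],\qquad e\in\mathbb R^n.$$
Maurey's inequality [16, Theorem 3] states that, for convex $G$, the function $\widetilde G(\epsilon)=\inf_e\{G(e)+|\epsilon-e|^2/16\}$ satisfies $\mathbb E_\epsilon e^{\widetilde G}\,\mathbb E_\epsilon e^{-G}\le1$. By Jensen's inequality, $\mathbb E_\epsilon e^{\widetilde G}\le e^{\mathbb E_\epsilon G}$.

Now $\inf_e\{\langle b,e\rangle+|\epsilon-e|^2/16\}=\langle b,\epsilon\rangle-4|b|^2$. For $b_i=2\kappa\chi_{z_i}(h(z_i))/n$,
$$4|b|^2\le\frac{144\kappa^2}{n}P_nh^2\le\frac\kappa2P_n\psi(h).$$
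Hence $\widetilde G(\epsilon)$ is at least the exponent in (6).

Finally, we use the contraction inequality with an additive term [17]: if the $\chi_i$ are $K$-Lipschitz and $c$ is any function, then
$$\mathbb E\sup_h\Big\{c(h)+\sum_i\epsilon_i\chi_i(h_i)\Big\}\le\mathbb E\sup_h\Big\{c(h)+K\sum_i\epsilon_ih_i\Big\}.$$
It gives $\mathbb E_\epsilon G\le\kappa\,\mathbb E_\epsilon\sup_hP_n[6\epsilon h-\psi(h)/2]\le6\kappa\,\mathfrak R(\psi/12,\mathcal H)$. ∎

We record a consequence for the next two proofs. For $0<t\le2$, let
$$W(t)=\sup_{v\in\mathcal V}\big\{(P-P_n)v-\tfrac t4\min\{Pv^2,P_nv^2\}\big\}.$$
This is the maximum of two nonnegative variables covered by Lemma 4. Hence $\mathbb EW(t)\le2w(t,0)$, and $W(t)\le w(t,u)$ with probability at least $1-2e^{-u}$. Since $|\ell_h-\ell_{h'}|\le2|h-h'|$, for all $h,h'\in\mathcal G$ and $\lambda\in[0,1]$,
$$\lambda Z(h,h')\le t\lambda^2\min\{\|h-h'\|^2,\|h-h'\|_n^2\}+W(t).\tag{7}$$

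**Proof of Theorem 5.** Work on the event $W(\tau/8)\le w$. Put $D=\|\widehat g-f^*\|_n\le2$ and $\lambda=\min\{1,\delta/(\tau D)\}$. By Lemma 1,
$$\mathcal E(\widehat f)\le\Big[Z(\widehat f,\widehat g)-\tfrac12\|\widehat f-\widehat g\|_n^2\Big]+\Big[Z(\widehat g,f^*)-\tfrac14\tau\lambda D^2\Big].$$
By (7), the first bracket is at most $w$ and the second is at most $\lambda^{-1}(w-\tau\lambda^2D^2/8)$. If $\lambda=1$, the latter is at most $w$. Otherwise $\lambda D=\delta/\tau$ and $\lambda^{-1}\le2\tau/\delta$. This proves the bound on excess loss.

Next apply Lemma 4 to $\mathcal F-\mathcal F$, with $\varphi(s)=\psi(s)=s^2/2$ and $Q=P_n$. With probability at least $1-e^{-u}$, every $d\in\mathcal F-\mathcal F$ satisfies $\|d\|^2\le2\|d\|_n^2+2w(2,u)$. The distance bound follows, because $\widehat f-\widehat g=\lambda'd$ for such a $d$, with $\lambda'\le\tau$ and $\lambda'\|d\|_n\le\delta$. The last statement uses $w(2,u)\le w$. ∎

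**Proof of Theorem 6.** Take $\pi$ from Lemma 2. Put $W_0=W(1/4)$ and
$$K_1=\int P\psi_\delta(g-\widehat g)\,d\pi(g),\qquad K_2=\frac\delta4\|\widehat g-f^*\|^2,\qquad K=\max\{K_1,K_2\}.$$
We show that, up to offset terms, the second step gains $K/2$ and the first step loses at most $K/2$.

*The second step.* Let $\Gamma=L_n(\widehat g)-L_n(\widehat f)$. By (2) and (7),
$$L(\widehat g)-L(\widehat f)=\Gamma-Z(\widehat f,\widehat g)\ge\tfrac34\Gamma-W_0.$$
For every $h\in\mathcal S$, optimality of $\widehat f$ and (7) give
$$\Gamma\ge L(\widehat g)-L(h)-\tfrac14\|h-\widehat g\|^2-W_0.\tag{8}$$
Take $h=\widehat g+T(g-\widehat g)$ in (8) and integrate over $\pi$. Lemma 2 and (3) give $\Gamma\ge\frac34K_1-W_0$.

Next take $h=\widehat g+\lambda(f^*-\widehat g)$ with $\lambda=\delta/2$. This function belongs to $\mathcal S$, since no clipping occurs on $\mathcal Z$. By (1) and $L(f^*)\le L(\widehat g)$,
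$$\Gamma\ge\lambda(1-\tfrac54\lambda)\|\widehat g-f^*\|^2-W_0\ge\tfrac34K_2-W_0.$$
Combining these bounds,
$$L(\widehat g)-L(\widehat f)\ge K/2-2W_0.\tag{9}$$

*The first step.* Define
$$W_1=\int\sup_{f\in\mathcal F}\big\{Z(f,g)-\tfrac14P\psi_\delta(f-g)\big\}\,d\pi(g),$$
$$W_2=\int\big\{Z(g,f^*)-\tfrac\delta{64}\|g-f^*\|^2\big\}\,d\pi(g).$$
For every $g$ we have $\mathcal E(\widehat g)\le Z(\widehat g,f^*)=Z(\widehat g,g)+Z(g,f^*)$. Integrating over $\pi$,
$$\mathcal E(\widehat g)\le W_1+W_2+\frac{K_1}4+\frac\delta{64}\int\|g-f^*\|^2d\pi(g).$$
By (3) and $\|g-f^*\|^2\le2\|g-\widehat g\|^2+2\|\widehat g-f^*\|^2$, the last term is at most $(K_1+K_2)/8$. So $\mathcal E(\widehat g)\le W_1+W_2+K/2$. Together with (9),
$$\mathcal E(\widehat f)\le2W_0+W_1+W_2.$$

*The offset terms.* For fixed $g$, apply Lemma 4 to $\mathcal F-g$ with $\psi=\psi_\delta/4$, $t=\delta/16$ and
$$\varphi_{(x,y)}(s)=\min\{(g(x)+s-y)^2,1\}-(g(x)-y)^2.$$
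Since $\pi$ is deterministic, Jensen's inequality passes the exponential moment bound to $W_1$, with complexity $\sup_g\mathfrak R(\psi_\delta/48,\mathcal F-g)$. The same argument applies to $W_2$, with center $f^*$, penalty $\delta s^2/64$ and the singleton class $\{g-f^*\}$, whose complexity is nonpositive. Adding the three expectations gives the first claim, and a union bound gives the second. ∎

**Proof of Lemma 7.** Fix the sample and a minimal $\ell_\infty$ cover at each scale $\alpha_j$. Given $h$, take an element of the $j$th cover within $\alpha_j$ of $h$. Set to zero its coordinates of magnitude at most $3\alpha_j$, and call the result $h_j$. Then $|h_j-h|\le4\alpha_j$, and $h_j$ vanishes wherever $|h|\le2\alpha_j$.

Put $h_{-1}=0$ and $v_j=h_j-h_{j-1}$. Then $h=\sum_{j\ge0}v_j$. The link $v_j$ ranges over at most $e^{2H_j}$ vectors, and coordinatewise
$$|v_j|\le12\alpha_j\mathbf 1\{|h|>2\alpha_j\}.$$
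Let $t_j=\min\{1,\delta/\alpha_j\}/288$. Summing geometric series, we obtain at every coordinate
$$\sum_jt_jv_j^2\le\frac12\sum_{j:\,\alpha_j<|h|/2}\min\{\alpha_j^2,\delta\alpha_j\}\le\min\Big\{\frac{h^2}6,\frac{\delta|h|}2\Big\}\le\psi_\delta(h).$$
Consequently,
$$\mathbb E_\epsilon\sup_hP_n[\epsilon h-a\psi_\delta(h)]\le\sum_j\mathbb E_\epsilon\max_{v_j}P_n[\epsilon v_j-at_jv_j^2].$$
By the offset bound for finite classes, the $j$th term is at most $H_j/(at_jn)$. If we drop the penalty, the usual maximal inequality bounds it by $24\alpha_j\sqrt{H_j/n}$. Take the smaller of the two. ∎

**Proof of Corollary 8.** Lemma 7 bounds the first term in Theorem 6 by $C\Phi_n(\mathcal F,\delta)$. Since $\psi_1(s)=s^2/4$ on $[-2,2]$, it bounds the second by $C\Phi_n(\mathcal V,1)$. Each summand of $\Phi_n$ is subadditive in $H_j$. Hence (4) and a fixed shift of the index give
$$\Phi_n(\mathcal V,1)\le C\Phi_n(\mathcal F,1)+C\sum_{j\ge0}\min\Big\{\alpha_j\sqrt{\frac{j+1}n},\frac{j+1}n\Big\}.$$
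The last sum is at most $C\log^2n/n$, and $\Phi_n(\mathcal F,1)\le\Phi_n(\mathcal F,\delta)$. ∎

**Proof of Theorem 9.** We use Bernstein's inequality in the following form. If $|v|\le b$, then with probability at least $1-e^{-u}$,
$$(P-P_n)v\le\sqrt{2uPv^2/n}+bu/(3n).$$

*The first step.* Take $\bar f$ from Lemma 3 and put $R=(L(\widehat g)-L(\bar f))^{1/2}$. We have $(k+1)/(k-1)\le(1+\eta)^2$ and $L(f^*)\le L(\widehat g)$. Therefore both $\|\widehat g-\bar f\|$ and $\|f^*-\bar f\|$ are at most $(1+\eta)R$.

Apply Bernstein's inequality to each $Z(f,\bar f)$, $f\in\mathcal F$, with $u=(1+\eta)^2\log M$, and to $Z(\bar f,f^*)$ with $u=\eta^2\log M$. Put $\beta=(1+4\eta)\rho$. With probability at least $1-M^{-2\eta}-M^{-\eta^2}$,
$$\mathcal E(\widehat g)\le2(1+\eta)\rho\|\widehat g-\bar f\|+2\eta\rho\|f^*-\bar f\|+\rho^2\le2\beta R+\rho^2.\tag{10}$$

*The candidates.* Let $s=2\sqrt{k+4}\,\rho$, so that $\tau s=\eta\rho$. Apply Bernstein's inequality with $u=(k+4)\log M$ and take a union bound. With probability at least $1-1/M$, every pair $g\in\mathcal F$, $f\in\mathcal F_k$ satisfies, with $d=f-g$,
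$$\max\big\{|(P-P_n)(g-Y)d|,\ |(P-P_n)d^2|\big\}\le s\|d\|+s^2.$$
On this event $\|d\|-2s\le\|d\|_n\le\|d\|+s$. Hence every $h=\widehat g+\lambda d\in\mathcal S$ has
$$\|h-\widehat g\|\le\delta+2\tau s=(1+7\eta)\rho\le s.$$
This proves the distance bound. Since $\ell_h-\ell_{\widehat g}=2\lambda(\widehat g-Y)d+\lambda^2d^2$, it also gives $|Z(h,\widehat g)|\le6s^2$. Therefore
$$L(\widehat f)\le\min_{h\in\mathcal S}L(h)+12s^2.\tag{11}$$

*The second step.* Put $D=\|\bar f-\widehat g\|$, $\lambda=\min\{\tau,\beta/D\}$ and $h=\widehat g+\lambda(\bar f-\widehat g)$. Then $\|h-\widehat g\|_n\le\beta+\tau s=\delta$, so $h\in\mathcal S$. By (1),
$$L(\widehat g)-L(h)=\lambda R^2+\lambda(1-\lambda)D^2.$$
If $\lambda=\beta/D$, this is at least $2\beta R-\beta^2$. If $\lambda=\tau$, it is at least $\tau R^2\ge2\beta R-\beta^2/\tau$. In either case (10) and (11) give
$$\mathcal E(\widehat f)\le\rho^2+\beta^2/\tau+12s^2\le C\eta^{-3/2}\rho^2.\qquad∎$$

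**Proof of Theorem 10.** Constants here depend on $p$ and $A$. Let $\gamma_0=n^{-1/(2+p)}$.

(a) For $\gamma\in[\gamma_0,1]$, put
$$r=\gamma^{1-p/2}n^{-1/2},\qquad\tau=\tfrac12\gamma^{-1-p/2}n^{-1/2}\le\tfrac12.$$
By (4) and (5), $w(\tau/8,u)\le C_1r(1+\gamma^pu)$ and $w(2,u)\le C\gamma^2(1+u)$.

Run the Short Star estimator with step bound $\delta'=\sqrt{8C_1}\,\gamma^{-p/2}n^{-1/2}$. Then $\delta'^2/(8\tau)=2C_1r$ and $\tau/\delta'\le C/\gamma$. By Theorem 5, with probability at least $1-3e^{-u}$,
$$\mathcal E(\widehat f)\le Cr\big[1+\gamma^pu+\gamma^{-1}(\gamma^pu-1)_+\big],\qquad\|\widehat f-\widehat g\|^2\le\frac{C(1+u)}{n\gamma^p}.$$
The integral $\int_0^\infty\gamma^{-1}(\gamma^pu-1)_+e^{-u}du=\gamma^{p-1}e^{-\gamma^{-p}}$ is bounded uniformly in $\gamma$. Integrating the tails therefore gives
$$\mathbb E\,\mathcal E(\widehat f)\le Cr,\qquad\mathbb E\|\widehat f-\widehat g\|\le C_2\gamma^{-p/2}n^{-1/2}.$$
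Choose $\gamma=\max\{\gamma_0,(C_2^2/(n\delta^2))^{1/p}\}$. If $\gamma\le1$, this proves (a). Otherwise $\delta$ is of order $n^{-1/2}$. The claimed bound is then of order $n^{-1/2}$, which $\widehat g$ itself attains by Dudley's entropy bound.

(b) Split the sum defining $\Phi_n$ at $\gamma=\max\{\gamma_0,(n\delta^2)^{-1/p}\}\le1$:
$$\Phi_n(\mathcal F,\delta)\lesssim\frac{\gamma^{1-p/2}}{\sqrt n}+\frac{\gamma^{-p}}n+\frac1{n\delta}\sum_{j:\,\alpha_j\ge\gamma}\alpha_j^{1-p}.$$
The first two terms are $O(\gamma_0^2+\delta(n\delta^2)^{-1/p})$, and $\delta(n\delta^2)^{-1/p}\le1/(n\delta)$ when $p\le1$. The last sum is $O(1)$ for $p<1$, $O(\log(2n\delta^2))$ for $p=1$, and $O((n\delta^2)^{1-1/p})$ for $p>1$. Apply Corollary 8. ∎

**Proof of Theorem 11.** Let $X$ be uniform on $\{\pm1\}^M$ and let $f_j(x)=\eta x_j$. Define $\theta\in(0,1)$ by $\theta^2/(1-\theta^2)=(1-\eta)^2\rho^2$, and put $t=(1-\eta)\theta$. Then $(1-3\eta)\rho\le t\le\eta/2$.

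Under $P^{(j)}$, let $Y\in\{\pm(1-\eta)\}$ have conditional mean $m_j(x)=tx_j$. Under $P^{(0)}$, let it have conditional mean zero. Let $\widehat\jmath$ index a member of $\mathcal F$ nearest to $\widehat f$. This is an estimator of $j$, since the law of $X$ is fixed.

We bound its probability of success by the standard strong-converse argument. Let $\Lambda_j$ be the likelihood ratio of the sample under $P^{(j)}$ to that under $P^{(0)}$, and let $q=1/(1-\eta)\in(1,2)$. Since $0\le\binom q{2l}\le\binom q2$ for $l\ge1$,
$$\mathbb E_0\Lambda_j^q=\Big(\frac{(1+\theta)^q+(1-\theta)^q}2\Big)^n\le\exp\Big\{\frac{nq(q-1)\theta^2}{2(1-\theta^2)}\Big\}=M^\eta.$$
It follows that
$$\frac1M\sum_j\mathbb P_j(\widehat\jmath=j)\le\frac1M\mathbb E_0\max_j\Lambda_j\le\frac1M(M^{1+\eta})^{1-\eta}=M^{-\eta^2}.$$

Fix $j$ with $\mathbb P_j(\widehat\jmath=j)\le M^{-\eta^2}$. We have $\|f_j-m_j\|=\eta-t$ and $\|f_i-m_j\|\ge\eta$ for $i\ne j$. Suppose that $\widehat\jmath\ne j$ and $\|\widehat f-f_{\widehat\jmath}\|\le(1-4\eta)\rho$. The triangle inequality gives $\|\widehat f-m_j\|\ge\eta-t+\eta\rho$. Hence $\mathcal E(\widehat f)\ge2(\eta-t)\eta\rho\ge\eta^2\rho$. ∎

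The last two proofs use a version of Assouad's argument. Call $\mathcal F$ a *$\beta$-cube* on distinct points $x_1,\dots,x_N$, with centers $c_i$ and half-widths $a_i$, if two conditions hold:

- On these points, every member of $\mathcal F$ is coordinatewise within $\beta$ of a vertex $(c_i+\sigma_ia_i)_{i\le N}$, $\sigma\in\{\pm1\}^N$.
- Every vertex is approximated in this way by some $f^\sigma\in\mathcal F$.

**Lemma 14.** *Let $\mathcal F$ be a $\beta$-cube with $\beta\le1/8$, with values in $[-1/4,1/4]$, and with a common zero at another point $x_0$. Suppose that*
$$\sqrt{N/(32n)}\le t\le\min_ia_i/2,$$
*and put $\mu=1/(32nt^2)$. Let $P_\sigma$ give mass $\mu$ to each $x_i$, where $Y=\pm3/4$ has conditional mean $c_i+t\sigma_i$. Let it give the remaining mass to $(x_0,0)$. For any estimator, let $b_i$ be the distance from $\widehat f(x_i)$ to $\{c_i\pm a_i\}$. Then, with $\sigma$ uniformly random,*
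$$\mathbb E\,\mathcal E(\widehat f)\ge2\mu\sum_{i=1}^N(a_i-t+\beta)\big(t/2-\beta-\mathbb Eb_i\big).$$

*Proof.* The conditional means lie in $[-3/8,3/8]$, so the label probabilities at $x_i$ lie in $[1/4,3/4]$. Flipping $\sigma_i$ changes them by $4t/3$. The Kullback–Leibler divergence between the two laws of the sample is therefore at most $10n\mu t^2<1/2$. By Pinsker's inequality, any estimate of $\sigma_i$ errs with probability at least $1/4$.

Let $c_i+\widehat\sigma_ia_i$ be the endpoint nearer to $\widehat f(x_i)$. Put $y_i=|\widehat f(x_i)-c_i-t\sigma_i|$ and $z_i=a_i-t+\beta$. Then
$$y_i\ge a_i-t+2t\mathbf 1\{\widehat\sigma_i\ne\sigma_i\}-b_i,\qquad|f^\sigma(x_i)-c_i-t\sigma_i|\le z_i.$$
Comparing with $f^\sigma$, which has zero loss at $x_0$,
$$\mathcal E(\widehat f)\ge\mu\sum_i(y_i^2-z_i^2)\ge2\mu\sum_iz_i(y_i-z_i).$$
Take expectations. ∎

**Proof of Theorem 12.** Put $a_i=i^{-1/p}/4$. At most $\alpha^{-p}$ coordinates have $a_i>\alpha$, which gives the entropy bound. The class is a $0$-cube, centered at zero, on any finite set of positive integers.

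*The unconstrained term.* Let $N=\lceil(2n)^{p/(2+p)}\rceil$. Take $X$ uniform on $\{N+1,\dots,2N\}$ and $Y=\pm3/4$ with conditional mean $\sigma_ia_i$. Since $na_i^2/N\le1/32$, the argument of Lemma 14 shows that the sign of $\widehat f(i)$ is wrong with probability at least $1/4$. The model is well-specified, and a wrong sign costs at least $a_i^2/N$. So every estimator has regret at least $a_{2N}^2/4\gtrsim n^{-2/(2+p)}$.

*The $L_2$ constraint.* Use the points $N+1,\dots,2N$, now with $N=\lceil2048\cdot4^{1/p}n\delta^2\rceil$. Let $t=\sqrt{N/(32n)}$ and $a=a_{2N}$. Then $\mu=1/N$, $t\ge8\cdot2^{1/p}\delta$, and $a\le a_i\le2^{1/p}a$.

If $t>a/2$, then $\delta\gtrsim n^{-1/(2+p)}$ and the unconstrained term dominates. Otherwise Lemma 14 applies. The distance constraint and the Cauchy–Schwarz inequality give $\mu\sum_i\mathbb Eb_i\le\delta$. Therefore
$$V_n^2(\mathcal F^{(p)},\delta)\ge\frac{at}2-2\cdot2^{1/p}a\delta\ge\frac{at}4\gtrsim\delta(n\delta^2)^{-1/p}.$$

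*The uniform constraint.* For $p>1$, use $V_n^\infty\ge V_n^2$. Let $p\le1$. We may assume $\delta\le1/32$, and also $\delta\le n^{-1/4}$ if $p=1$, since otherwise the unconstrained term dominates.

Apply Lemma 14 on the points $1,\dots,N$, with $t=4\delta$ and $N=\lfloor\min\{n\delta^2,(32\delta)^{-p}\}\rfloor\ge1$. Since $b_i\le\delta$,
$$V_n^\infty(\mathcal F^{(p)},\delta)\ge\frac1{512\,n\delta}\sum_{i\le N}a_i.$$
The sum is at least $1/4$, which settles $p<1$. For $p=1$ we have $N\ge\max\{1,\lfloor\sqrt n\,\delta/32\rfloor\}$, so the sum is at least a constant multiple of $\log(2n\delta^2)$. ∎

**Proof of Theorem 13.** We use a result of Anthony and Bartlett [1], in the form given in [8, Proposition 1]. Let $d(\alpha,\beta)$ be the largest $N$ such that some subclass of $\mathcal F$ is a $\beta$-cube on $N$ points with all $a_i\ge\alpha/2$. Then
$$\log\mathcal N_\infty(\mathcal F,\alpha+\beta)\le16\,d(\alpha,\beta)\log^2(2en/\beta).$$

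Consider the $j$th term of $\Phi_n(\mathcal F,\delta)$. If $\alpha_j<96\delta$, or $H_j\ge n\alpha_j^2/4$, or $H_j=0$, it is at most $96$ times the corresponding term of $\Phi_n(\mathcal F,1)$. At most $\log_2n$ indices remain. Fix one of them, and set
$$\beta=\frac1n,\qquad N=\Big\lceil\frac{H_j}{16\log^2(2en^2)}\Big\rceil,\qquad t=\max\Big\{12\delta,\sqrt{\frac N{32n}}\Big\}.$$
Since $H_j\ge\log2$, we have $N\le2H_j<n\alpha_j^2/2$, and hence $t\le\alpha_j/8$.

The cited result provides a finite subclass $\mathcal F'$ that is a $\beta$-cube on $N$ points, with $a_i\ge(\alpha_j-\beta)/2\ge\alpha_j/4$. None of these points is the common zero, because $a_i>\beta$. An estimator within uniform distance $\delta$ of $\mathcal F'$ has $\beta+b_i\le\delta+2\beta\le t/4$. By Lemma 14,
$$V_n^\infty(\mathcal F',\delta)\ge\frac{\alpha_jN}{512\,nt}\ge\frac{\alpha_j}{C\log^2n}\min\Big\{\sqrt{\frac{H_j}n},\frac{H_j}{n\delta}\Big\}.$$
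Summing over the remaining indices completes the proof. ∎
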